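# Exact Neural IDA-PBC: global convex Hamiltonians for triangular systems and a sharp angle limit for inverted pendula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Interconnection and Damping Assignment Passivity Based Control (Neural IDA-PBC) searches for a convex Hamiltonian and a positive definite damping matrix that nearly satisfy the matching equation. Its guarantees assume that such functions exist. In this paper, we determine when they do for two classes of smooth systems. First, we prove that exact solvability with a convex Hamiltonian is unchanged by adding or removing integrators at the input and, under a necessary rank condition, at the output. Hence strict-feedback plants and linearly controllable strict-feedforward plants have global exact solutions that are convex in the original coordinates. Second, we consider two-degree-of-freedom inverted pendula with a cyclic actuated coordinate and an inertia matrix that is stationary at the upright position. On any interval of angles with nonzero inertial coupling and no tilted steady motion, we find the exact limit of convex designs. Below an explicit angle, one exact solution covers all velocities, also with pivot friction. Beyond it, no convex Hamiltonian certifies even a state at rest. This remains true with controller states and, on a fixed compact set, with a sufficiently small mismatch. The angle is $90^\circ$ for the cart-pole and about $46^\circ$ for a point-mass Furuta pendulum with equal link lengths. Rescaling one momentum removes the limit within the interval.

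*Keywords:* Port-Hamiltonian systems; IDA-PBC; convex control Lyapunov functions; input-convex neural networks; underactuated systems.

## 1 Introduction

IDA-PBC stabilizes a plant by giving the closed loop a port-Hamiltonian form [17]. The design requires a solution of the *matching equation*, for which no general constructive method is known [4]. Neural IDA-PBC [20, 21] minimizes the residual of this equation over neural networks, and approximate matching has since been used for orbital stabilization [5].

In the formulation of Sanchez-Escalonilla Plaza, Zoboli and Jayawardhana [21], the Hamiltonian is an input-convex neural network (ICNN) [2] and the damping matrix is positive definite. They assume that the residual can be made arbitrarily small. They also propose approximate matching for plants with no exact solution, and point to the cart-pole and to underactuated systems with friction [10]. This leaves open on which domains their constraints can be met, and whether a small residual enlarges those domains.

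Classical energy shaping does not answer these questions. It provides explicit solutions for pendulum-like systems [1, 3], but its Hamiltonians are even in the momenta. They dissipate nothing at rest, so the damping matrix cannot be positive definite. Backstepping and forwarding [14, 22] give global Lyapunov functions that are generally not convex. High gain [23] and numerical constructions of convex control Lyapunov functions [24] work on bounded sets. Convexity is a real restriction: Jongeneel and Schwan [13] exhibit globally stable systems with no convex Lyapunov function and derive a Hautus-like necessary test. Examples of this kind have motivated non-convex architectures [12]. We are not aware of an earlier result that identifies the exact reach of convex designs for a nonlinear underactuated plant.

We make two contributions. Theorem 1 shows that the domains of exact convex solutions are preserved when integrators are added or removed, subject to a rank condition at the output. Convexity therefore costs no domain of attraction for the classical triangular systems. Theorem 2 treats inverted pendula satisfying Assumption 1 below. On the interval of angles covered by that assumption, it shows that rest states with $\theta>0$ can be certified precisely below
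$$\inf_{\theta>0}\big(\theta+1/\kappa(\theta)\big).$$
Here $\kappa$ is an explicit function of the inertia matrix, and the infimum is over the angles where it is defined and positive. Gravity and friction do not enter the formula. Below this angle the matching equation has an exact solution, and beyond it the residual is bounded away from zero on each compact set. Throughout, a state is *certified* if it lies in a compact sublevel set of the Hamiltonian on which the design conditions hold.

Section 2 fixes the setting. Section 3 treats integrators, and Section 4 treats inverted pendula. Section 5 shows that a finite ICNN suffices on compact sets. Section 6 evaluates the limit on standard benchmarks.

## 2 Preliminaries

**Notations.** Functions are $C^\infty$ unless stated otherwise, and the desired equilibrium is the origin. The symbol $\Omega$ denotes an open convex set containing the origin. A *convex energy* on $\Omega$ is a function $H:\Omega\to[0,\infty)$ with $H(0)=0$, $\nabla^2H\succ0$ and compact sublevel sets. A *rescaling* is a function $\chi$ on $[0,\infty)$ with $\chi(0)=0$, $\chi'\ge1$ and $\chi''\ge0$.

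### 2.1 Convex designs

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad f(0)=0,\tag{1}$$
where $g$ has full column rank. Let the rows of $g^\perp(x)$ be an orthonormal basis of $(\operatorname{im}g(x))^\perp$. The *mismatch* of a triple $(H,J,R)$ is
$$\mu=g^\perp(f_d-f),\qquad f_d=(J-R)\nabla H.\tag{2}$$
The triple is a *convex design* on $\Omega$ if $H$ is a convex energy on $\Omega$, $J=-J^\top$, $R=R^\top\succ0$ and $\mu\equiv0$.

These are the structural constraints of [21, Proposition 3], with exact matching. Compactness of all sublevel sets is only a normalization. If the other conditions hold on one compact set $\{H\le c\}$, then
$$\big(-\log(1-H/c),\ (c-H)J,\ (c-H)R\big)$$
is a convex design on $\{H<c\}$.

The feedback $u=(g^\top g)^{-1}g^\top(f_d-f)$ of a convex design gives the closed loop $\dot x=f_d(x)$. All solutions starting in $\Omega$ stay there and converge exponentially, uniformly on compact sets.

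### 2.2 From the matching equation to an inequality

We also need systems that are not affine in the input,
$$\dot z=F(z,v),\qquad v\in\mathbb R^m,\quad F(0,0)=0.\tag{3}$$
We call $\Omega$ *admissible* for (3) if there are a convex energy $W$ on $\Omega$ and a feedback $\varphi$ with $\varphi(0)=0$ such that
$$\nabla W(z)^\top F(z,\varphi(z))\le-c_K\|z\|^2\tag{4}$$
on every compact $K\subset\Omega$, for some $c_K>0$.

The next statement is a version of the known representation of stable systems in port-Hamiltonian or gradient form [6, 15, 17].

**Proposition 1.** *The plant (1) has a convex design on $\Omega$ if and only if $\Omega$ is admissible for (1).*

*Proof.* A convex design satisfies (4), because $\dot H=-\nabla H^\top R\nabla H$.

Conversely, let $F_0=f+g\varphi$ and $e=\nabla W$. For $x\neq0$, the matrix
$$N_1=\frac{F_0e^\top-eF_0^\top+(e^\top F_0)I}{\|e\|^2}$$
satisfies $N_1e=F_0$ and has negative definite symmetric part. Near the origin, write $F_0=A(x)x$ and $e=P(x)x$ with $A(0)=DF_0(0)$ and $P(0)=\nabla^2W(0)$. By (4), $P(0)A(0)$ has negative definite symmetric part. Thus $N_0=AP^{-1}$ has the same two properties as $N_1$ near the origin. Both properties survive convex combinations. Join $N_0$ and $N_1$ with a cutoff function, and split the result as $J-R$. ∎

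### 2.3 Convexification by rescaling

The following device goes back to Fenchel [9].

**Lemma 1.** *Let $W\ge0$ on $\Omega$ have compact sublevel sets and $W(0)=0$. Suppose that $\zeta^\top\nabla^2W\zeta>0$ whenever $\zeta\ne0$ and $\nabla W^\top\zeta=0$. Then $\chi\circ W$ is a convex energy for some rescaling $\chi$.*

*Proof.* At each point, $\nabla^2W+\Lambda\nabla W\nabla W^\top\succ0$ for large $\Lambda$, and the same $\Lambda$ works nearby. By compactness, some smooth $\Lambda(c)\geq 0$ works on $\{W\le c\}$ for every $c$. Take $\chi'(c)=\exp\int_0^c\Lambda$. ∎

## 3 Adding and removing integrators

Backstepping and forwarding lead to functions of the form $W(z)+\|y-\phi(z)\|^2$. When $\phi$ is not affine, their Hessians contain a term that is linear in $y$ and unbounded below. We avoid this term by using a penalty with bounded slope,
$$\psi(e)=\sqrt{1+\|e\|^2}-1.$$

**Lemma 2.** *Let $W$ be a convex energy on $\Omega$, and let $\phi:\Omega\to\mathbb R^l$ satisfy $\phi(0)=0$. For some rescaling $\chi$,*
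$$H(z,y)=\chi(W(z))+\psi(y-\phi(z))\tag{5}$$
*is a convex energy on $\Omega\times\mathbb R^l$.*

*Proof.* The sublevel sets of $W$ are compact. We can therefore choose $\chi$ so that
$$\chi'(W)\,\zeta^\top\nabla^2W\zeta>\|D^2\phi(\zeta,\zeta)\|$$
on $\Omega$ for all $\zeta\neq0$. Since $\|\nabla\psi\|\le1$, the second derivative of $H$ in the direction $(\zeta,\upsilon)$ is at least
$$\chi'(W)\,\zeta^\top\nabla^2W\zeta-\|D^2\phi(\zeta,\zeta)\|+(\upsilon-D\phi\,\zeta)^\top\nabla^2\psi\,(\upsilon-D\phi\,\zeta).$$
This is positive unless $(\zeta,\upsilon)=0$. On a sublevel set of $H$, both $W(z)$ and $\|y-\phi(z)\|$ are bounded, so the set is compact. ∎

Convexity also allows variables to be eliminated.

**Lemma 3.** *Let $H(z,y)$ be a convex energy on $\Omega'$. Then $W(z)=\min_yH(z,y)$ is a convex energy on the projection of $\Omega'$. The minimizer $\eta(z)$ is smooth, $\eta(0)=0$, and $\nabla H(z,\eta(z))=(\nabla W(z),0)$.*

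*Proof.* The minimizer exists by compactness and is unique by strict convexity. It is smooth by the implicit function theorem. The Hessian of $W$ is a Schur complement of $\nabla^2H$. The sublevel sets of $W$ are the projections of those of $H$. ∎

Consider two extensions of (3) by a state $y\in\mathbb R^l$. The *input extension*, with $l=m$, is
$$\dot z=F(z,y),\qquad \dot y=f_2(z,y)+g_2(z,y)u,\tag{6}$$
where $f_2(0,0)=0$ and $g_2$ is everywhere invertible. The *output extension* is
$$\dot z=F(z,v),\qquad\dot y=h(z,v),\tag{7}$$
where $h(0,0)=0$ and the Jacobian of $(F,h)$ at the origin is onto. This rank condition is necessary for (7) to have any admissible set, because (4) makes the closed-loop Jacobian Hurwitz.

**Theorem 1.** *For either extension, the following statements are equivalent:*

1. *$\Omega$ is admissible for (3).*
2. *$\Omega\times\mathbb R^l$ is admissible for the extension.*
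3. *$\Omega$ is the projection of an admissible set of the extension.*

*Proof.* Clearly 2 implies 3.

Assume 3, with convex energy $H$ and feedback $k$, and apply Lemma 3. On the graph of $\eta$ we have $\dot H=\nabla W^\top\dot z$. Hence (4) holds with $\varphi=\eta$ for (6), and with $\varphi(z)=k(z,\eta(z))$ for (7). This proves 1.

Now assume 1, and put $F_0(z)=F(z,\varphi(z))$.

*Input extension.* Take $H$ from Lemma 2 with $\phi=\varphi$, and put $e=y-\varphi(z)$. Write $F(z,y)=F_0(z)+F_1(z,y)e$ with $F_1$ smooth. Choose $u$ so that
$$\dot y=D\varphi\,F(z,y)-\sqrt{1+\|e\|^2}\,\big(e+\chi'(W)F_1^\top\nabla W\big).$$
Then $\dot H=\chi'(W)\nabla W^\top F_0-\|e\|^2$, which gives (4).

*Output extension.* Let $Z(t,z)$ be the flow of $F_0$ and put $h_0(z)=h(z,\varphi(z))$. The flow converges to the origin and $DF_0(0)$ is Hurwitz. Hence $Z$ and all its $z$-derivatives decay exponentially, uniformly on compact sets. As in standard forwarding [22],
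$$Y(z)=\int_0^\infty h_0(Z(t,z))\,dt$$
is therefore smooth, with $Y(0)=0$ and $DY\,F_0+h_0=0$.

Take $H$ from Lemma 2 with $\phi=-Y$. Put $e=y+Y(z)$ and $v=\varphi(z)+w$. Then $\dot H=\Xi(z,\nabla\psi(e),w)$, where
$$\Xi(z,n,w)=\chi'(W)\nabla W^\top F(z,\varphi+w)+n^\top\big[h(z,\varphi+w)+DY\,F(z,\varphi+w)\big].$$
Note that $\Xi(z,n,0)=\chi'(W)\nabla W^\top F_0$. Let $L(z,n)=\nabla_w\Xi(z,n,0)$. By Taylor's theorem,
$$\Xi(z,n,-\tau L)\le\chi'(W)\nabla W^\top F_0-\tfrac12\tau\|L\|^2$$
for all sufficiently small $\tau>0$. The required smallness is uniform for $\|n\|\le1$ and locally uniform in $z$. So the inequality holds with a smooth function $\tau(z)>0$. We set $w=-\tau(z)L(z,\nabla\psi(e))$.

It remains to show that $L$ controls $e$ at $z=0$. There $L(0,n)=B^\top n$, with $B=\partial_vh+DY\,\partial_vF$ evaluated at the origin. The map $Dh+DY\,DF$ at the origin is onto by the rank condition. It vanishes on the graph of $D\varphi(0)$, as one sees by differentiating $DY\,F_0+h_0=0$. Hence $B$ is onto.

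Thus $\dot H<0$ away from the origin, and $\|L\|\ge c_1\|e\|-c_2\|z\|$ near it, for some $c_1,c_2>0$. This gives (4). ∎

The removal of an input integrator depends on convexity. For general continuous stabilization it is false [8].

**Corollary 1.** *Suppose that, in some linear coordinates, the plant (1) on $\mathbb R^n$ is built from the system with no state by finitely many extensions (6) and (7). Then it has a convex design on $\mathbb R^n$. This covers:*

- *strict-feedback plants $\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1}$, $i=1,\dots,N$, with $x_{N+1}=u$ and all $g_i$ invertible;*
- *strict-feedforward plants $\dot x_i=h_i(x_1,\dots,x_{i-1},u)$ with controllable linearization.*

*Proof.* Iterate Theorem 1 and apply Proposition 1. In the second case, controllability makes the Jacobian of $(h_1,\dots,h_i)$ onto for each $i$. ∎

Mixing the two extensions covers mechanical systems with any number of unactuated coordinates.

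**Corollary 2.** *Let $(\theta,s)\in\mathcal Q\times\mathbb R^k$, where $\mathcal Q$ is $\mathbb R^k$ or an open ball about the origin. Consider the mechanical system with inertia matrix $\left(\begin{smallmatrix}a(\theta)&b\\ b^\top&C\end{smallmatrix}\right)$, potential $V(\theta)$, friction force $-D(\theta)\dot\theta$ on $\theta$, and input force on $s$. Assume that $b$ and $C$ are constant, $\nabla V(0)=0$, and $b$ and $\nabla^2V(0)$ are invertible. Then there is a convex design on $\mathcal Q\times\mathbb R^{3k}$ in positions and momenta.*

*Proof.* Let $p,p_s$ be the momenta conjugate to $\theta,s$. Put
$$\varpi=p-bC^{-1}p_s=(a-bC^{-1}b^\top)\dot\theta.$$
Then $(\theta,\varpi,p,s)$ are linear coordinates. The derivative $\dot p=\Phi(\theta,\varpi)$ depends on the first two only, and
$$\dot\varpi=\Phi-bC^{-1}u,\qquad \dot s=b^{-1}(p-a\dot\theta).$$
With $\varpi$ as input we can assign $\dot\theta=-\theta$, so $\mathcal Q$ is admissible for any radial convex energy. Add $\varpi$ by (6), and then $p$ and $s$ by (7).

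The two Jacobians in the rank condition are square. In the linearization, $\dot\theta=0$, $\dot p=0$, $\dot\varpi=0$ and $\dot s=0$ successively give $\varpi=0$, $\theta=0$, $u=0$ and $p=0$. Hence both are invertible. ∎

A convex Hamiltonian also provides a robustness property, by the classical argument for convex invariant regions [25].

**Corollary 3.** *Let $f_d$ be the closed loop of a convex design on $\Omega$. Consider any finite network*
$$\dot x_i=f_d(x_i)+\sum_ja_{ij}(t)(x_j-x_i)$$
*with continuous $a_{ij}\ge0$. If $\max_iH(x_i(0))<c$, then $\max_iH(x_i(t))$ decays exponentially. The rate depends only on the design and on $c$.*

*Proof.* On $\{H\le c\}$ we have $\nabla H^\top f_d\le-rH$ for some $r>0$. At a maximizing index $i$, convexity gives $\nabla H(x_i)^\top(x_j-x_i)\le H(x_j)-H(x_i)\le0$. So the upper Dini derivative of the maximum is at most $-r$ times the maximum. ∎

For the plants of Corollary 1, one decentralized feedback thus globally stabilizes every such network, although the coupling also acts on unactuated states.

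## 4 Inverted pendula

Consider an unactuated angle $\theta$ and an actuated coordinate $s\in\mathbb R$, with inertia matrix and potential
$$M(\theta)=\begin{pmatrix}a(\theta)&b(\theta)\\ b(\theta)&C(\theta)\end{pmatrix}\succ0,\qquad V=V(\theta).$$
The state is $x=(\theta,s,p,p_s)$, and the velocities are $(\omega,v)^\top=M^{-1}(p,p_s)^\top$. With pivot friction $d\ge0$, the plant is
$$\dot\theta=\omega,\quad\dot s=v,\quad\dot p=\tfrac12a'\omega^2+b'\omega v+\tfrac12C'v^2-V'-d\omega,\quad\dot p_s=u.\tag{8}$$

**Assumption 1.** *We have $M'(0)=0$ and $V''(0)<0$. On an open interval $I\ni0$, the coupling $b$ does not vanish, and $\theta V'(\theta)<0\le\theta C'(\theta)$ for $\theta\neq0$.*

The condition $M'(0)=0$ holds when $M$ is even. The last condition says that $\frac12C'v^2=V'$ has no solution with $\theta\in I\setminus\{0\}$. In other words, there is no steady motion with a tilted pendulum.

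Substituting $v=(p-a\omega)/b$ in (8) gives the planar system
$$\dot\theta=\omega,\qquad\dot p=\Phi(\theta,p,\omega):=\alpha\omega^2+\beta p\omega+\gamma p^2+G-\delta\omega,\tag{9}$$
in which we regard $\omega$ as the input. With $\Delta=C-b^2/a$, its coefficients are
$$\alpha=\frac{a^2\Delta'}{2b^2},\quad\beta=\frac{b'}b-\frac{aC'}{b^2},\quad\gamma=\frac{C'}{2b^2},\quad G=-V',\quad\delta=d.$$
They satisfy
$$\alpha(0)=\beta(0)=\gamma(0)=G(0)=0<G'(0),\qquad\theta G>0,\ \ \theta\gamma\ge0\quad(\theta\ne0).\tag{10}$$

At the points of $I$ where $\theta\alpha\ge0$, define
$$\kappa=2\sqrt{\alpha\gamma}-\operatorname{sgn}(\theta)\,\beta.\tag{11}$$
For the plant (8), this reads
$$\kappa=\frac a{b^2}\Big(|C'|+\sqrt{C'\Delta'}\Big)-\operatorname{sgn}(\theta)\frac{b'}b.$$
When the pendulum is being raised and has large outward momentum, $\kappa$ is the least possible relative growth of that momentum per unit angle. Let
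$$S=\{\theta\in I:\ \theta\alpha(\theta)\ge0,\ \kappa(\theta)>0\},$$
and set
$$\vartheta_+=\inf_{\theta\in S,\ \theta>0}\Big(\theta+\frac1{\kappa(\theta)}\Big),\quad\vartheta_-=\sup_{\theta\in S,\ \theta<0}\Big(\theta-\frac1{\kappa(\theta)}\Big),\quad\Theta=I\cap(\vartheta_-,\vartheta_+).\tag{12}$$
Empty sets give $\vartheta_\pm=\pm\infty$. Since $\kappa$ is bounded near zero, $\vartheta_-<0<\vartheta_+$.

We will show that $\Theta$ is exactly the set of rest angles in $I$ that a convex design can certify.

### 4.1 Exact solutions below the limit

We build the energy from $\theta$ and an extrapolated angle $\xi=\theta+p/\lambda$, which resembles the capture point of legged locomotion [19]. Both angles are confined to $\Theta$. The scale $\lambda$ grows with the energy, so that all momenta are covered.

**Proposition 2.** *Let $\alpha,\beta,\gamma,G,\delta$ be any smooth functions on $I$ satisfying (10), and define $\Theta$ by (11) and (12). Then $\Theta\times\mathbb R$ is admissible for (9).*

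*Proof.* We write $z=(\theta,p)$.

*Step 1: a barrier on $\Theta$.* Define
$$D(\theta)=\max_{t\text{ between }0\text{ and }\theta}\big(|\delta|+2\sqrt{|\alpha G|}\big)(t),\qquad\nu=|\beta|+2\sqrt{|\alpha\gamma|},\qquad\lambda_0=D(0)+2.$$
Put $\sigma(\theta)=1-\theta/\vartheta_\pm$ for $\pm\theta\ge0$, so that $0<\sigma\le1$ on $\Theta$. The function
$$\max\Big\{\nu|\theta|-1,\ \log\frac{D+1}{\lambda_0\sigma}\Big\}$$
is continuous on $\Theta$ and negative at zero. A sufficiently steep rescaling of any convex energy on $\Theta$ dominates it. We obtain a convex energy $T$ on $\Theta$ with
$$1+T(\theta)\ge\nu(\theta)|\theta|,\qquad\lambda_0e^{T(\theta)}\sigma(\theta)>D(\theta).\tag{13}$$
Let $U=e^T-1$, which is again a convex energy on $\Theta$.

*Step 2: the energy.* Define $W(z)$ implicitly by
$$W=U(\theta)+U(\xi),\qquad\xi=\theta+\frac p\lambda,\qquad\lambda=\lambda_0(1+W).\tag{14}$$
To justify this, consider
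$$\Psi(z,c)=U(\theta)+U\Big(\theta+\frac p{\lambda_0(1+c)}\Big)-c.$$
For fixed $z\in\Theta\times\mathbb R$, this is defined on an open half-line of values $c>-1$. It is positive near the left end and tends to $-\infty$ as $c\to\infty$. At a zero, convexity gives $U'(\xi)(\theta-\xi)\le U(\theta)-U(\xi)\le c$, so
$$\partial_c\Psi=\frac{U'(\xi)(\theta-\xi)}{1+c}-1<0.$$
Hence the zero $W(z)$ is unique and smooth in $z$. By (14), $W\ge0$, $W(0)=0$, and the sublevel sets are compact.

Implicit differentiation gives $\nabla W=\nabla_z\Psi/|\partial_c\Psi|$. For $\zeta\neq0$ orthogonal to $\nabla W$, it also gives
$$\zeta^\top\nabla^2W\zeta=\frac{\zeta^\top\nabla_z^2\Psi\,\zeta}{|\partial_c\Psi|}>0.$$
By Lemma 1, a rescaling of $W$ is a convex energy. It therefore suffices to find a feedback for which $W$ satisfies (4).

*Step 3: descent at each point.* Along (9), we have $|\partial_c\Psi|\,\dot W=Q(\omega):=Q_2\omega^2+Q_1\omega+Q_0$, where
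$$Q_2=\frac{U'(\xi)\alpha}\lambda,\qquad Q_0=\frac{U'(\xi)(\gamma p^2+G)}\lambda,$$
$$Q_1=U'(\theta)+U'(\xi)\Big(1+\beta(\xi-\theta)-\frac\delta\lambda\Big).$$
The coefficients $\alpha,\beta,\gamma,G,\delta$ are always evaluated at $\theta$. By (10), $Q_0$ has the sign of $\theta\xi$. So $Q(0)<0$ when $\theta\xi<0$.

We claim that if $\theta\xi\ge0$ and $z\ne0$, then some $\omega$ satisfies $(\theta+\xi)\omega<0$ and $Q(\omega)<0$. The hypotheses and the construction are preserved by reversing the signs of $\theta,p,\omega$. We may thus assume $\theta,\xi\ge0$.

If $\xi=0$, then $Q=U'(\theta)\omega$ and the claim is clear. If $\xi>0$ and $\alpha<0$, any sufficiently negative $\omega$ works.

In the remaining case, $\xi>0$ and $\alpha\ge0$, it is enough to prove $Q_1>2\sqrt{Q_2Q_0}$. Let $\bar\theta=\max(\theta,\xi)$. By (14), $\lambda\ge\lambda_0e^{T(\bar\theta)}$, so (13) gives
$$\frac{|\delta|+2\sqrt{\alpha G}}\lambda<\sigma(\bar\theta).$$
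Using $\sqrt{\alpha(\gamma p^2+G)}\le\sqrt{\alpha\gamma}\,|p|+\sqrt{\alpha G}$, we obtain
$$\frac{Q_1-2\sqrt{Q_2Q_0}}{U'(\xi)}>\frac{U'(\theta)}{U'(\xi)}+1+\beta(\xi-\theta)-2\sqrt{\alpha\gamma}\,|\xi-\theta|-\sigma(\bar\theta).\tag{15}$$
We show that the right-hand side is nonnegative.

If $\theta\le\xi$, it is at least $\xi/\vartheta_+-\kappa(\theta)(\xi-\theta)$. This is nonnegative when $\kappa(\theta)\le0$. Otherwise $\theta\in S$, and (12) gives
$$\kappa(\theta)(\xi-\theta)\le\frac{\xi-\theta}{\vartheta_+-\theta}\le\frac\xi{\vartheta_+}.$$

If $\xi<\theta$, it is at least $U'(\theta)/U'(\xi)-\nu(\theta)(\theta-\xi)$. Since $U'=T'e^T$,
$$\frac{U'(\theta)}{U'(\xi)}\ge e^{T(\theta)-T(\xi)}\ge1+T(\theta)-T(\xi)\ge\nu(\theta)(\theta-\xi).$$
For the last inequality, note that the difference of its two sides is concave in $\xi$. It equals $1$ at $\xi=\theta$ and is nonnegative at $\xi=0$ by (13). This proves the claim.

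*Step 4: intervals of good inputs.* For $z\neq0$, define
$$\mathcal G(z)=\begin{cases}\{\omega:\ Q(t\omega)<0\text{ for all }t\in[0,1]\},&\theta\xi<0,\\ \{\omega:\ (\theta+\xi)\omega<0,\ Q(\omega)<0\},&\theta\xi\ge0.\end{cases}$$
These sets are nonempty by Step 3. The first is clearly an interval. So is the second, because $Q(\omega)/|\omega|$ is convex on each half-line when $Q_0\ge0$.

Moreover, each $\omega\in\mathcal G(z)$ belongs to $\mathcal G(z')$ for all $z'$ near $z$. This needs checking only when $\theta\xi=0$ at $z$ and $\theta\xi<0$ at $z'$. At such a point $z$ we have $Q_2=Q_0=0$ and $Q_1\omega<0$. At $z'$, therefore,
$$Q(t\omega)=t(tQ_2\omega^2+Q_1\omega)+Q_0<0\qquad(0\le t\le1).$$

*Step 5: a smooth feedback.* Near the origin, $(\theta,\xi)$ are local coordinates. Put $u_0=U''(0)$ and $r=1-\delta(0)/\lambda_0>0$. Then
$$Q_2=O(\|z\|^2),\quad Q_1=u_0(\theta+r\xi)+O(\|z\|^2),\quad Q_0=\frac{u_0G'(0)}{\lambda_0}\theta\xi+O(\|z\|^3).$$
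Let $\omega_0=-k_0(\theta+r\xi)$ with $k_0=G'(0)/(2r\lambda_0)$. The cross terms cancel, and
$$Q(\omega_0)=-k_0u_0(\theta^2+r^2\xi^2)+O(\|z\|^3).\tag{16}$$
Hence $\omega_0(z)\in\mathcal G(z)$ for small $z\ne0$. This is immediate if $\theta\xi\ge0$. If $\theta\xi<0$, it follows from
$$Q(t\omega_0)\le t\big(Q(\omega_0)+|Q_2|\omega_0^2\big)+(1-t)Q_0.$$

By Step 4, a partition of unity joins $\omega_0$ with locally constant choices. The result is a smooth feedback $\omega(z)$ that equals $\omega_0$ near the origin and lies in $\mathcal G(z)$ for $z\neq0$. Together with (16), this proves (4). ∎

### 4.2 The mismatch beyond the limit

The next result allows semidefinite damping and dynamic controllers. Controller states are appended to $x$, and their dynamics may be assigned freely. The mismatch $\mu$ still consists of the $(\theta,s,p)$-components of $f_d-f$.

**Proposition 3.** *Let Assumption 1 hold. On an open convex set, let $H$ be $C^2$ with $\nabla^2H\succ0$ and minimum $H(0)=0$, and let $J=-J^\top$ and $R\succeq0$ be continuous. Suppose that $K=\{H\le c\}$ is compact and that $|\omega|,|p|\le B$ on $K$. Let $\theta_0\in S$. If $K$ contains a state with*
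$$\operatorname{sgn}(\theta_0)\,\theta\ge|\theta_0|+\frac1{\kappa(\theta_0)},\qquad\theta_0\,p\ge0,$$
*then, with all coefficients evaluated at $\theta_0$,*
$$\max_K\|\mu\|\ge\min\Big\{1,\ \frac{|G|}{1+d+|\alpha|+(2|\alpha|+|\beta|)B}\Big\}>0.\tag{17}$$

*Proof.* By reflection, assume $\theta_0>0$. Call the given state $x_1$, with components $\theta_1>\theta_0$ and $p_1\ge0$. Suppose that (17) fails.

Let $\hat\omega$ and $\hat\Phi$ be the $\theta$- and $p$-components of $f_d$. They differ from $\omega$ and $\Phi$ by at most $\max_K\|\mu\|$. On $K\cap\{\theta=\theta_0\}$, the failure of (17) gives $|\hat\Phi-\Phi(\theta_0,p,\hat\omega)|<G$. Hence
$$\hat\Phi>\alpha\hat\omega^2+\beta p\hat\omega+\gamma p^2-d\hat\omega.\tag{18}$$
In particular, $\hat\Phi>0$ wherever $\hat\omega=0$.

On this slice of $K$, the momentum $p$ ranges over a compact interval, whose right end we call $P$. The point $(\theta_0/\theta_1)x_1$ lies in the slice and has $H<c$. Therefore $P>0$.

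For each $p$ in the interval, let $x(p)$ minimize $H$ with $\theta=\theta_0$ and $p$ fixed. By the implicit function theorem, $x(p)$ is $C^1$. Only the $\theta$- and $p$-components of $\nabla H(x(p))$ can be nonzero, and we denote them by $e_\theta$ and $e_p$. Since $\nabla H^\top f_d\le0$,
$$e_\theta\hat\omega+e_p\hat\Phi\le0\tag{19}$$
along this curve.

The function $H(x(p))$ is strictly convex, has derivative $e_p$, and equals $c$ at $P$. Its minimum is below $c$ and is attained at an interior point $p_*$. Thus $e_p(p_*)=0$, and $e_p>0$ on $(p_*,P]$. Also $e_\theta(p_*)>0$, because $\nabla H(x)^\top x>0$ for $x\neq0$.

By (18) and (19), $\hat\omega$ has no zero on $(p_*,P]$. Suppose that it is positive there. Then (19) at $p_*$ forces $\hat\omega(p_*)=0$, so $\hat\Phi(p_*)>0$. Just to the right of $p_*$, all four factors in (19) would be positive, which is impossible. Hence $\hat\omega(P)<0$.

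At $p=P$, inequality (18) now gives $\hat\Phi>\kappa(\theta_0)P|\hat\omega|$. By (19),
$$e_\theta>\kappa(\theta_0)Pe_p.$$
On the other hand, convexity gives
$$e_\theta(\theta_1-\theta_0)+e_p(p_1-P)\le H(x_1)-c\le0.$$
Since $p_1\ge0$, these inequalities imply $\kappa(\theta_0)(\theta_1-\theta_0)<1$. This contradicts the choice of $x_1$. ∎

### 4.3 The exact limit

**Theorem 2.** *Let the plant (8) satisfy Assumption 1, and define $\vartheta_\pm$ and $\Theta$ by (12).*

1. *There is a convex design on $\Theta\times\mathbb R^3$.*
2. *No convex design, with or without controller states, has in its domain a state with $\theta\ge\vartheta_+$ and $p\ge0$, or with $\theta\le\vartheta_-$ and $p\le0$.*
3. *Let $\mathcal X\subset\mathbb R^4$ be compact, and let $\theta_1\in I\setminus\Theta$ or $\theta_1\notin[\vartheta_-,\vartheta_+]$. There is $\varepsilon>0$ with the following property. If $H,J,R,K$ are as in Proposition 3, the plant states of $K$ lie in $\mathcal X$, and one of them is at rest with angle $\theta_1$, then $\max_K\|\mu\|\ge\varepsilon$.*
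4. *There is a positive function $E$ on $I$ such that, in the coordinates $(\theta,s,p/E(\theta),p_s)$, the plant has a convex design on all of $I\times\mathbb R^3$.*

*Proof.* *Part 1.* We have $\omega=(Cp-bp_s)/\det M$ and $b\neq0$. By Proposition 2, $\Theta\times\mathbb R$ is therefore admissible for the $(\theta,p)$-system with input $p_s$. Add $p_s$ by an input extension, and then add $s$ by an output extension. The rank condition holds because the linearized map
$$(\theta,p,p_s,u)\mapsto(\omega,\ G'(0)\theta-d\omega,\ u,\ v)$$
is invertible. Theorem 1 and Proposition 1 give the design.

*Part 2.* The domain is open. If it contains a state with $\theta\ge\vartheta_+$ and $p\ge0$, it contains one with $\theta>\vartheta_+$ and $p\geq 0$. Proposition 3 applies to a sublevel set containing that state and contradicts $\mu\equiv0$. The other side is symmetric.

*Part 3.* Assume $\theta_1>0$. If $\theta_1>\vartheta_+$, apply Proposition 3 with $B$ determined by $\mathcal X$. If $\theta_1=\vartheta_+\in I$, a minimizing sequence in (12) has a limit point $\theta_0\in[0,\vartheta_+]\subset I$. By continuity, $\theta_0\in S$ and $\theta_0+1/\kappa(\theta_0)=\vartheta_+$. So Proposition 3 applies again.

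*Part 4.* The variable $p/E$ obeys (9) with coefficients
$$\alpha/E,\qquad\beta-E'/E,\qquad\gamma E,\qquad G/E,\qquad d/E.$$
This replaces $\kappa$ by $\kappa+\operatorname{sgn}(\theta)E'/E$. Choose
$$\frac{E'}E=-\theta-\frac{\alpha^2+\beta^2+\gamma^2}\theta,\qquad E(0)=1.$$
The right-hand side is smooth and vanishes at zero, so (10) still holds. Its absolute value is at least $|\alpha|+|\beta|+|\gamma|\ge\kappa$. The new set $S$ is thus empty, and the proof of Part 1 applies with $\Theta=I$. ∎

For rest states with angle in $I$, Parts 1 and 3 settle the role of approximation. Such a state can be certified with arbitrarily small mismatch on a fixed compact set only if it can be certified with no mismatch. Part 4 shows that the loss of $I\setminus\Theta$ is caused by convexity in the physical coordinates alone.

## 5 The neural network design

The obstructions above apply to convex networks of any size. Conversely, the exact solutions can be realized with a finite network as the Hamiltonian. The proof uses log-sum-exp approximation [7], its realization by softplus networks [11], and a perturbation argument like the one in [12].

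**Proposition 4.** *Let (1) have a convex design on $\Omega$, and let $K\subset\Omega$ be compact. Then there is a finite softplus ICNN $\hat H$, with minimizer $\hat x$, such that*
$$\tilde H(x)=\hat H(x+\hat x)-\hat H(\hat x)$$
*has a compact sublevel set containing $K$ and contained in $\Omega$. On that set, $\nabla^2\tilde H\succ0$, and $\mu\equiv0$ for some smooth $\tilde J=-\tilde J^\top$ and $\tilde R\succ0$.*

*Proof.* Choose $c$ with $K\subset\{H\le c\}$, and put $K_j=\{H\le c+j\}$. Let $\ell_y$ be the tangent affine function of $H$ at $y$. Let $\rho\ge0$ be a compactly supported cutoff in $\Omega$ that equals $1$ near $K_3$. Define
$$H_\tau(x)=\tau\log\int\rho(y)e^{\ell_y(x)/\tau}\,dy.$$
The function $y\mapsto H(x)-\ell_y(x)$ is nonnegative. It vanishes only at $y=x$, where its Hessian is $\nabla^2H(x)$. By Laplace's method with parameters,
$$\tau^{-n/2}e^{(H_\tau-H)/\tau}\to(2\pi)^{n/2}(\det\nabla^2H)^{-1/2}$$
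in $C^2(K_3)$ as $\tau\to0$. Hence $H_\tau\to H$ in $C^2(K_3)$.

Replacing the integral by a Riemann sum gives arbitrarily good $C^2$ approximations $\hat H=\tau\log\sum_{j=1}^Ne^{a_j(x)}$, with $a_j$ affine. Each is an ICNN. Indeed, $\hat H=\tau z_N$, where $a_{N+1}=0$ and
$$z_1=a_1-a_2,\qquad z_j=\log(1+e^{z_{j-1}})+a_j-a_{j+1}.$$

As the approximation improves, $\hat x\to0$ and $\tilde H\to H$ in $C^2(K_2)$. Eventually $\nabla^2\tilde H\succ0$ on $K_2$, and the convex set $\{\tilde H\le c+1\}$ contains $K$ and lies inside $K_2$. Both gradients vanish at the origin, so
$$\nabla\tilde H^\top f_d=\nabla H^\top f_d+o(1)\|x\|^2$$
uniformly on $K_2$. Thus (4) persists there. The construction in Proposition 1 gives $\tilde J$ and $\tilde R$. ∎

## 6 Benchmarks

The double pendulum and the mass-spring-damper of [21] are fully actuated. After the drift in their momentum equations is cancelled, Corollary 1 gives global convex designs. We therefore turn to underactuated examples. In the first four, $V=V_0\cos\theta$ with $V_0>0$, the friction $d\ge0$ is arbitrary, and $\vartheta_-=-\vartheta_+$.

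**Cart-pole.** Here $a$ and $C$ are constant, $b=b_0\cos\theta$, and $I=(-\pi/2,\pi/2)$. We have $\theta\Delta'\ge0$ and $\kappa=|\tan\theta|$. Since $\theta+\cot\theta$ decreases to $\pi/2$, we get $\vartheta_+=\pi/2$.

The cart-pole of [21] thus has an exact solution, under the structural constraints of that paper, on the whole open upper half-plane and for all velocities. No convex design includes the horizontal rest state. The horizontal position is also where the topological obstruction of [18] to global stabilization arises.

**Furuta pendulum.** Take a point mass $m$ on a pendulum of length $l$, attached to an arm of length $r$. Then
$$a=ml^2,\qquad b=mlr\cos\theta,\qquad C=C_0+ml^2\sin^2\theta.$$
On $I=(-\pi/2,\pi/2)$ we have $\theta\Delta'\ge0$ and
$$\kappa=k_F|\tan\theta|,\qquad k_F=\Big(\frac{l+\sqrt{l^2+r^2}}r\Big)^2>1.$$
The infimum in (12) is attained at $\sin\theta=k_F^{-1/2}$, so
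$$\vartheta_+=\arcsin\frac1{\sqrt{k_F}}+\frac{\sqrt{k_F-1}}{k_F}<\frac\pi2.$$

| $l/r$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|
| $\vartheta_+$ | $66.0^\circ$ | $46.1^\circ$ | $26.8^\circ$ |

In Part 4 of Theorem 2 one can take $E=(\cos\theta)^{k_F}$, which makes the new $\kappa$ zero. Feeding $p/E$ to the network in place of $p$ therefore restores the upper half-plane.

**Wheeled inverted pendulum.** With $s$ the wheel angle relative to the body,
$$a=I_1+I_2+2b_0\cos\theta,\qquad b=I_1+b_0\cos\theta,\qquad C=I_1.$$
Suppose $0<I_1\le b_0$, and let $I$ be the interval about zero on which $b>0$. On $S$ we have $\kappa=b_0|\sin\theta|/b$. For $\theta>0$, the function $\theta+b/(b_0\sin\theta)$ has derivative $-b\cos\theta/(b_0\sin^2\theta)$. Its minimum is at $\pi/2$, where $\Delta'>0$. Hence $\vartheta_+=\pi/2+I_1/b_0$, which lies in $I$.

**Reaction wheel pendulum.** The inertia matrix is constant and $b\neq0$, so $S$ is empty. There is a convex design on $(-\pi,\pi)\times\mathbb R^3$.

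**Spherical pendulum on a planar cart.** Let $\theta\in\mathbb R^2$ be the horizontal displacement of the point mass from the cart. Then $b$ and $C$ are constant, and Corollary 2 gives a convex design over the whole open upper hemisphere.

## 7 Conclusions

We studied the existence of the solutions that Neural IDA-PBC is designed to find. For the triangular plants of Corollary 1, the convexity constraint allows exact global solutions. For the inverted pendula of Assumption 1, it imposes the explicit limit (12). Neither larger networks nor controller states move that limit, whereas rescaling one network input removes it within the interval $I$.

These results concern existence and certified domains. They do not establish convergence of training, and a learned feedback may attract states that its Hamiltonian does not certify. The exact limit remains open for pendula with tilted steady motions, and for systems with several unactuated coordinates outside Corollaries 1 and 2.
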